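# The Language of Efficient Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Darwiche showed that the traces of exhaustive DPLL search with decomposition are exactly the decision-DNNF circuits, but their proof may need an exponentially large input formula to produce a given circuit. This paper asks what the search can produce in polynomial time when its cache recognizes subformulas by their clauses. We construct functions of $N$ variables that have both a CNF and an OBDD of polynomial size, yet take time $2^{\Omega(N)}$ to compile from *every* equivalent CNF. The bound holds for all branching and decomposition strategies, even with subsumption and a free satisfiability oracle. With $O(s)$ auxiliary variables, by contrast, any DNNF circuit of size $s$ can be recovered from the trace of some polynomial-time execution by forgetting those variables. We show that this number of auxiliary variables is optimal up to a polylogarithmic factor, even for functions that have both a CNF and an OBDD of size at most $s$.

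## 1. Introduction

Many exact model counters and knowledge compilers descend from the DPLL procedure (Davis, Logemann, & Loveland, 1962). Given a formula in conjunctive normal form (CNF), they explore both values of a variable, solve independent components separately, and cache the subformulas they have solved. Huang and Darwiche (2007) identified the circuits that arise as traces of such a search. These form the language OBDD when the variable order is fixed, FBDD when it is free, and decision-DNNF when decomposition is allowed as well.

This correspondence places no bound on resources. To produce a given circuit, its proof runs the search on a formula with one clause for each path to the constant 0. For the parity of $n$ variables, whose OBDD has linear size, that formula has $2^{n-1}$ clauses, and no equivalent CNF has fewer. A function therefore needs two things before it can be compiled in polynomial time: a small CNF to serve as input, and a small decision-DNNF to serve as output.

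One might expect these two conditions to suffice. Certainly there are formulas on which search is slow although the output is small, hard unsatisfiable formulas being the standard example. But the difficulty there lies in how the function was written down, and it vanishes once the formula is replaced by the empty clause.

In this paper we give a resource-bounded version of the correspondence, and show that the two conditions do not suffice. Throughout, caching is *syntactic*, meaning that a subformula is recognized by its set of clauses, and running time includes reading the input. We obtain three results.

First, if the input may contain auxiliary variables that are forgotten afterwards, the correspondence holds in polynomial time and extends beyond decision-DNNF. Every DNNF circuit of size $s$ is recovered from an execution with $O(s^2)$ calls on a formula of size $O(s)$.

Second, and this is our main result, the correspondence has no polynomial-time version without auxiliary variables, even for functions with small CNFs. We construct functions of $N$ variables with polynomial-size CNFs and OBDDs such that every execution on every equivalent CNF takes time $2^{\Omega(N)}$. This is optimal up to the constant in the exponent. The earlier lower bounds we know of either concern particular formulas, or hold because the input or the output must be large.

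Third, the lower bound survives the addition of almost linearly many auxiliary variables. There are functions with a CNF and an OBDD of size at most $s$ for which polynomial-time search requires $s/(\log s)^{O(1)}$ of them, nearly matching the first result.

Section 2 recalls the languages involved, and Section 3 defines the search and its cost. Section 4 presents the three results, and Section 5 discusses what they say about reformulating a knowledge base. Section 6 compares them with earlier work, and Section 7 concludes. The proofs are collected in the appendix.

## 2. Propositional Languages and Encodings

A *clause* is a set of literals over distinct variables, and a CNF is a set of clauses. Its size is the number of clauses plus the number of literal occurrences. *Conditioning* a CNF on a partial assignment deletes the satisfied clauses and removes the false literals from the others. We write $\mathrm{var}(\Phi)$ for the variables occurring in $\Phi$. Logarithms are to base 2.

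We use the circuit languages of Darwiche and Marquis (2002). An NNF circuit is a rooted directed acyclic graph (DAG) whose internal nodes are conjunctions and disjunctions, and whose leaves are literals and constants. Its size is the number of nodes plus the number of edges. It is in **DNNF** if the children of each conjunction mention disjoint sets of variables. It is in **d-DNNF** if it is moreover *deterministic*: no assignment satisfies two children of a disjunction. It is in **decision-DNNF** if, in addition, every disjunction has the form $(\neg x\wedge G_0)\vee(x\wedge G_1)$. An **FBDD** is a decision-DNNF built from such decisions and constants alone, and an **OBDD** is an FBDD whose paths all respect one variable order.

Any DNNF can be turned, with linear growth, into a constant or into a circuit that has no constants and whose internal nodes have two outgoing edges. We call such a circuit *normalized*. Normalization preserves determinism.

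**Definition 1.** *A CNF $\Gamma$ over variables $X\cup Y$ is an **encoding** of a function $f(X)$ if $f\equiv\exists Y.\,\Gamma$. The variables $Y$ are called auxiliary. The encoding is **functional** if each model of $f$ extends to exactly one model of $\Gamma$.*

An encoding without auxiliary variables is simply an equivalent CNF. To *forget* $Y$ in a DNNF circuit $G$, one replaces the literals over $Y$ by 1 and propagates constants. The result is a DNNF for $\exists Y.\,G$ (Darwiche, 2001).

## 3. Exhaustive Search and Its Cost

### 3.1 The Algorithm

Algorithm 1 restates exhaustive DPLL with decomposition and syntactic caching. All of its choices are nondeterministic. Omitting Line 4 gives the search associated with FBDD, and also fixing the variable order on Line 5 gives the search associated with OBDD.

**Algorithm 1** Search(CNF $\Phi$)

1. If $\Phi$ contains the empty clause, return 0.
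2. If $\Phi$ has no clauses, return 1.
3. If the clause set $\Phi$ is in the cache, optionally return the circuit stored with it.
4. Either split $\Phi$ into two or more nonempty parts $\Phi_i$ that share no variables, and let $G=\bigwedge_i\mathrm{Search}(\Phi_i)$,
5. or pick $x\in\mathrm{var}(\Phi)$, and let $G=(\neg x\wedge\mathrm{Search}(\Phi|_{x=0}))\vee(x\wedge\mathrm{Search}(\Phi|_{x=1}))$.
6. Store $G$ with $\Phi$ in the cache, and return $G$.

### 3.2 Search Graphs

Once isomorphic nodes are merged, the circuit returned can be far smaller than the work done to obtain it. To measure that work we keep track of the subformulas visited. We also grant the search some extra abilities, which make the lower bounds stronger.

**Definition 2.** *A **search graph** for a CNF $\Gamma$ is a finite rooted DAG whose nodes are labeled with CNFs, the root with $\Gamma$. A node labeled $\Phi$ is of one of four kinds:*

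- *a **leaf**, where $\Phi$ has no clauses or is unsatisfiable;*
- *a **decision**, with children $\Phi|_{x=0}$ and $\Phi|_{x=1}$ for some $x\in\mathrm{var}(\Phi)$;*
- *a **decomposition**, whose children partition $\Phi$ into two or more nonempty parts that share no variables;*
- *a **subsumption**, whose only child results from deleting some clauses that properly contain other clauses of $\Phi$.*

*The graph is **plain** if it has no subsumption nodes and each unsatisfiable leaf contains the empty clause.*

The *trace* of a search graph is the decision-DNNF obtained by reading leaves as constants, decisions as on Line 5, and decompositions as on Line 4, and skipping subsumptions. An execution of Algorithm 1 yields a plain search graph with at most one node per call. Conversely, a depth-first traversal of a plain search graph yields an execution with one call per edge, besides the initial call.

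Allowing any unsatisfiable formula as a leaf amounts to a free satisfiability oracle. In particular, asserting a literal implied by the current subformula is a decision with one such leaf. It does not matter whether the literal was found by unit resolution, by a learned clause, or in another way.

**Definition 3.** *The **cost** of a CNF $\Gamma$ is its number of clauses plus the least number of nodes in a search graph for $\Gamma$.*

The cost is thus a lower bound on the time taken to read and compile $\Gamma$, whatever heuristics are used.

## 4. The Language of Efficient Search

We now consider inputs with unrestricted auxiliary variables, with none, and with a limited number, in that order.

### 4.1 Mapping Search on Encodings to d-DNNF and DNNF

With auxiliary variables, a circuit can be described to the search compactly enough for it to be reproduced in polynomial time.

**Theorem 1.** *Given a normalized DNNF circuit $G$ of size $s$, one can construct in polynomial time an encoding $\Gamma$ of $G$, of size $O(s)$ and with $s$ auxiliary variables, together with a plain search graph for $\Gamma$ with $O(s^2)$ nodes and edges. Forgetting the auxiliary variables in the trace of this graph gives $G$. If $G$ is deterministic, the encoding is functional.*

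The auxiliary variables mark the nodes and edges used to justify that $G$ is true. Whenever the search chooses a child of a disjunction, it clears the marks that can no longer be used. It therefore reaches each node of $G$ with the same clause set, whichever path it took.

Together with known properties of forgetting, this gives two exact characterizations.

**Corollary 1.** *A family of functions has polynomial-size DNNF circuits if and only if it has polynomial-size encodings on which some execution of Algorithm 1 takes polynomial time. The same holds for d-DNNF circuits and functional encodings.*

### 4.2 A Function That Is Hard for Search on Every Equivalent CNF

We next define the function behind the lower bounds. Let $\ell$ be a sufficiently large integer, and put
$$n=2^\ell,\qquad b=60\ell,\qquad K=nb,\qquad N=25K.$$
We will twice use the estimate
$$\sum_{j\le\ell}\binom bj\le(60e)^\ell<2^{7.5\ell}=2^{b/8}.\tag{1}$$

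There are two groups of variables, $N$ in all.

- The **table** $x$ has $K$ variables, divided into $n$ **cells** of $b$ bits. Cells are indexed by the strings in $\{0,1\}^\ell$. We write $x_w$ for the content of cell $w$, and call the cell *even* or *odd* according to the parity of $x_w$.
- There are $12K$ **flags**, indexed by a row $j\in\{0,\dots,11\}$ and a position in $\mathbb Z_K$. Each flag consists of two variables. It is *raised* if they differ and *lowered* otherwise.

We interpret the content of a cell through a map whose value can be controlled from any sixth of the bits.

**Lemma 1.** *There is a map $E:\{0,1\}^b\to\{0,\dots,n^9-1\}$, computable in time polynomial in $n$, with the following property. However all but $b/6$ of the bits are fixed, $E$ takes each of its $n^9$ values on some even completion and on some odd completion.*

A **query** is a pair $(v,J)$, where $v$ is a cell and $J$ is a set of $\ell$ of the $b$ bit positions. By (1) there are at most $n^9$ queries, which we number from 0. The *query of* a content $z$ is the one numbered $E(z)$, modulo the number of queries. The **label** of $z$ is $E(z)\bmod K$.

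Given a table, the **route** of cell $w$ is the tuple $\tau=(w,v,J,i)$, where $(v,J)$ is the query of $x_w$, and $i$ is the cell whose index is spelled by the bits of $x_v$ at positions $J$. There are at most $n^{11}\le K^{11}$ such tuples, so we can give each its own string of digits $(d_1(\tau),\dots,d_{11}(\tau))\in\mathbb Z_K^{11}$. Put $d_0(\tau)=0$, and for $k\in\mathbb Z_K$ define the set of flags
$$\mathrm{code}(\tau,k)=\{(j,\;k+d_j(\tau)) : 0\le j\le 11\}.$$
This set has one flag in each row and determines both $\tau$ and $k$. For a fixed $\tau$, the $K$ sets $\mathrm{code}(\tau,k)$ are pairwise disjoint. We say that cell $w$ **demands** the flags in $\mathrm{code}(\tau,k)$, where $\tau=(w,v,J,i)$ is its route and $k$ is the label of $x_i$.

**Definition 4.** *The function $f_N$ is true exactly when (i) each row has at most one raised flag, and (ii) every flag demanded by an odd cell is raised.*

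**Theorem 2.** *The function $f_N$ has a CNF and an OBDD that are constructible in time polynomial in $N$, the CNF having clauses of length $O(\log N)$. Nevertheless, every CNF equivalent to $f_N$ has cost greater than $2^{N/500}$.*

Every function of $N$ variables has a CNF of cost $2^{O(N)}$, so only the constant in the exponent can be improved.

Informally, the reason for the lower bound is as follows. When all flags are lowered, $f_N$ says only that all cells are even. A small CNF cannot exploit this, because any one clause that tests many flags is falsified by very few of the ways to lower them. To reject an odd cell, it must use a clause that tests few flags. That clause has to restrict the label at the end of the route, and so has to mention the cell where the route ends. The subformula left after part of the table has been assigned therefore records where routes through the assigned part lead. This information is logically irrelevant, but it prevents cache hits.

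### 4.3 The Number of Auxiliary Variables

Theorems 1 and 2 leave open whether a few auxiliary variables would always be enough. Let $F_{N,L}$ be the conjunction of $L$ copies of $f_N$ over disjoint sets of variables.

**Theorem 3.** *There is an integer $c$ such that the following holds for all $N$ as above and all $L\ge1$. The function $F_{N,L}$ has a CNF and an OBDD of size at most $LN^c$, but each of its encodings with fewer than $L/N^c$ auxiliary variables has cost greater than $2^{N/500}$.*

The encodings here need not be functional, and the search may branch on auxiliary variables at any point. Two choices of $L$ give the following.

**Corollary 2.** *Each of the following statements holds, for infinitely many $s$, of some function that has a CNF and an OBDD of size at most $s$.*

*(a) For any fixed $0<\varepsilon<1$: every encoding with at most $s^{1-\varepsilon}$ auxiliary variables has cost at least $2^{s^\delta}$, where $\delta>0$ depends only on $\varepsilon$.*

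*(b) Every encoding with fewer than $s/(\log s)^{4c}$ auxiliary variables has cost $s^{\Omega(\log s)}$.*

By Theorem 1, the same functions have functional encodings of cost $O(s^2)$ with $O(s)$ auxiliary variables.

## 5. Power and Limitations of Reformulation

Table 1 summarizes what can be compiled in polynomial time when both the input formula and the execution are chosen as well as possible.

Table 1: Functions that exhaustive search with syntactic caching can compile in polynomial time.

| Auxiliary variables | Functions |
|---|---|
| Arbitrary | Exactly those with small DNNFs |
| Functionally defined | Exactly those with small d-DNNFs |
| Fewer than $s/(\log s)^{4c}$ | Not all those with a CNF and an OBDD of size $s$ |
| None | A proper subclass of those with small CNFs and small decision-DNNFs |

Huang and Darwiche pointed out two limitations of variable splitting: its traces are always deterministic, and their determinism is of a special form. By Corollary 1, a suitable encoding followed by forgetting removes both. This is a statement about what encodings exist, since Theorem 1 builds the encoding from the circuit.

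In the other direction, Theorem 2 limits every preprocessor that preserves logical equivalence. Such a preprocessor may add implied clauses, strengthen clauses or rewrite the formula altogether, and may take unlimited time. The search that follows still needs exponential time on $f_N$. Theorem 3 extends this to preprocessors that introduce a limited number of variables.

These bounds depend on how subformulas are recognized. They do not cover caches that test logical equivalence or identify formulas up to renaming (van Bremen, Derkinderen, Sharma, Roy, & Meel, 2021), or searches that rewrite satisfiable subformulas by general resolution. Nor do they cover preprocessing that preserves only the number of models.

## 6. Relation to Previous Work

Lower bounds for exhaustive search are often derived from lower bounds on circuit size (Beame, Li, Roy, & Suciu, 2013; Bova, Capelli, Mengel, & Slivovsky, 2016). Such bounds apply to every CNF for a function, but say nothing when the function has a small OBDD. Beame et al. explicitly distinguish the size of the output from the further time needed to find it, and illustrate the latter with unsatisfiable formulas.

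The closest work studies this further time through proof systems for model counting. Beyersdorff, Fichte, Hecher, Hoffmann, and Kasche (2024) show that the systems MICE and kcps are exponentially incomparable. In particular, some formulas with small decision-DNNFs need exponential MICE proofs. Beyersdorff, Hoffmann, and Kasche (2025) show that adapted versions of MICE and of annotated decision-DNNFs tightly characterize current model counters. De Colnet (2024) separates compilers that use different variable selection strategies. All of these results measure the difficulty of a given formula, whereas Theorems 2 and 3 let the formula be chosen to suit the search.

Lower bounds over all representations of a function are known for other measures. Gwynne and Kullmann (2013) study the size of equivalent CNFs that support bounded-effort inference. Emdin, Kulikov, Mihajlin, and Slezkin (2022) prove that encoding the parity of $n$ variables with $t$ auxiliary variables takes $\Omega(2^{n/(t+1)}/n)$ clauses. Thus it was known that a small OBDD may need almost linearly many auxiliary variables in order to be written down compactly. The functions of Theorem 3 can be written down compactly with none, and need them only for the search.

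Compiling an encoding and then forgetting was proposed by Oztok and Darwiche (2017), who showed that it can give an exponential gain over d-DNNF. Kiesel and Eiter (2023) showed that forgetting defined variables preserves determinism. These works supply the "if" directions of Corollary 1. The encoding in Theorem 1 is a variant of encodings designed for unit propagation (Abío, Gange, Mayer-Eichberger, & Stuckey, 2016; Kučera & Savický, 2019). What that theorem adds is the analysis of caching.

Our lower bounds also borrow several tools. Lemma 2 adapts the balanced rectangle argument of Bova et al. (2016) so that it retains the clauses of a subformula. Representing a flag by an exclusive or, so that long clauses become irrelevant, is a standard device in proof complexity (see Ben-Sasson, 2009). The map in Lemma 1 is a disperser for bit-fixing sources, obtained by the usual probabilistic argument. Lemma 4 combines the random ordering argument of Paturi, Pudlák, and Zane (1999), which Emdin et al. also use, with a density-increasing restriction in the manner of Göös, Lovett, Meka, Watson, and Zuckerman (2016).

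## 7. Conclusion

We have revisited the correspondence between exhaustive search and propositional languages under a polynomial time bound and syntactic caching. With auxiliary variables and forgetting, the search captures DNNF, or d-DNNF if the variables are functionally defined. Without them, it can need exponential time on every CNF for a function that has both a small CNF and a small OBDD. In the worst case, the number of auxiliary variables needed to close this gap is linear in the size of these representations, up to a polylogarithmic factor. Our construction uses clauses of logarithmic length and polynomials of high degree. We leave open whether a similar separation holds for clauses of bounded length, or for caches that reason by resolution.

## Appendix A

### Proof of Theorem 1

Part I (the encoding): Introduce a variable $y_p$ for each node $p$ of $G$ and a variable $y_e$ for each edge $e$. For a node $g$, let $G_g$ be the subcircuit rooted at $g$. Let $\Gamma_g$ consist of the following clauses, where all nodes and edges range over $G_g$:

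1. the unit clause $y_g$;
2. $\neg y_e\vee y_p$ and $\neg y_e\vee y_q$, for each edge $e$ from $p$ to $q$;
3. $\neg y_q\vee\bigvee_{e\text{ enters }q}y_e$, for each node $q\ne g$;
4. $\neg y_p\vee y_e$ and $\neg y_p\vee y_{e'}$, for each conjunction $p$ with outgoing edges $e,e'$;
5. $\neg y_p\vee y_e\vee y_{e'}$ and $\neg y_e\vee\neg y_{e'}$, for each disjunction $p$ with outgoing edges $e,e'$;
6. $\neg y_p\vee\lambda$, for each leaf $p$ labeled with a literal $\lambda$.

Let $\Gamma$ be this formula for the root of $G$. It has size $O(s)$.

A *certificate* is a subgraph obtained by starting at the root and following both edges of each conjunction reached, and exactly one edge of each disjunction reached. Since $G$ is acyclic, clauses 1–5 say precisely that the true auxiliary variables form a certificate. Clauses 6 say that its leaves are true. Hence $\Gamma$ encodes $G$. All nodes of a certificate with true leaves are true. If $G$ is deterministic, a model of $G$ therefore fixes the choice at each disjunction reached, and the encoding is functional.

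Part II (the search graph): Create a node labeled $\Gamma_g$ for each node $g$ of $G$. A *forced step* is a decision on the variable of a unit clause, whose falsifying branch is a leaf containing the empty clause. Starting from $\Gamma_g$, set $y_g=1$ by a forced step, and continue according to the type of $g$.

If $g$ is a leaf, the remaining formula is the unit clause $\lambda$, and one more forced step finishes.

If $g$ is a conjunction with children $h,h'$, set the variables of its two edges to 1 by forced steps. The subcircuits $G_h$ and $G_{h'}$ share no variable. They also share no node, since every node reaches a literal. The remaining formula is therefore $\Gamma_h\cup\Gamma_{h'}$, which we decompose into these two parts.

If $g$ is a disjunction with edges $e,e'$, make a decision on $y_e$. In each branch, a forced step gives $y_{e'}$ the opposite value. Let $h$ be the endpoint of the edge set to 1. Visit the nodes $q\neq g$ of $G_g$ that lie outside $G_h$ in topological order. Every edge entering $q$ comes from $g$ or from a node visited earlier, and has been set to 0. Forced steps thus set $y_q=0$ by clause 3, and then set the edges leaving $q$ to 0 by clauses 2.

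At the end, the clauses written for $g$, and for the nodes and edges set to 0, are satisfied. The chosen edge leaves the unit clause $y_h$ and satisfies clause 3 for $h$. The other clauses written for $G_h$ are unchanged, except that clauses 3 lose the edges from outside $G_h$. The remaining formula is exactly $\Gamma_h$, so the branch leads to the node already created for it.

Each $g$ contributes $O(s)$ nodes and edges. Under forgetting, the forced steps on auxiliary variables disappear from the trace. The decisions on $y_e$ become the disjunctions of $G$, the decompositions become its conjunctions, and the steps on the literals $\lambda$ become its leaves. □

### Proof of Corollary 1

The "only if" directions follow from Theorem 1, constant functions being trivial. For the converse, forget the auxiliary variables in the trace. This gives a DNNF of polynomial size. For completeness we recall why it is deterministic if the encoding is functional.

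Normalize the trace first, and suppose that after forgetting, some assignment to $X$ satisfies both children of a disjunction $g$. Then the trace has two certificates that agree outside the subcircuit at $g$, choose different edges at $g$, and have jointly consistent $X$-literals. Here we use that their leaves outside this subcircuit mention none of its variables. The two certificates extend to models of the encoding with the same $X$-part. By functionality these models are equal. They thus satisfy both children of $g$ in the trace, contradicting its determinism. □

### Proof of Lemma 1

Choose $E$ uniformly at random. A subcube with $b/6=10\ell$ free bits has $n^{10}/2$ points of each parity. A given value is missed on all points of a given parity with probability at most $(1-n^{-9})^{n^{10}/2}\le e^{-n/2}$. There are at most $2\cdot3^bn^9=n^{O(1)}$ choices of subcube, parity and value, so the expected number of failures is below 1 for large $\ell$. The domain of $E$ has $n^{60}$ points. Fixing their values one at a time, without increasing the conditional expectation of the number of failures, constructs $E$ in polynomial time. □

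### Proof of Theorem 2

Part I (small representations): Condition (i) of Definition 4 takes four clauses of length four for each pair of flags in a row. For condition (ii), consider each cell $w$ and each assignment to the at most three cells on its route that makes $w$ odd. For each of the 12 demanded flags and each of the two ways to lower it, write the clause forbidding that combination. This gives at most $24n2^{3b}=N^{O(1)}$ clauses of length at most $3b+2$.

The OBDD reads the flags one after another, and then the table cell by cell. It rejects if (i) fails, and otherwise remembers the set $R$ of raised flags, for which there are $(K+1)^{12}$ possibilities. A code is contained in $R$ only if it equals $R$. So if $R$ is not a code, it remains to check that all cells are even. If $R=\mathrm{code}(\tau,k)$ with $\tau=(w,v,J,i)$, it remains to check that all cells other than $w$ are even, and that either $w$ is even or the following three conditions hold:

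- $x_w$ has query $(v,J)$;
- the bits of $x_v$ at $J$ spell $i$;
- $x_i$ has label $k$.

Each test concerns a single cell. Besides $R$, the OBDD need only remember the bits read in the current flag or cell and the outcomes of four tests. Its size is therefore $N^{O(1)}$.

Part II (cutting a search graph): Write $\Phi\approx\Psi$ if two CNFs have the same inclusion-minimal clauses, or equivalently, if each clause of either contains a clause of the other. This relation implies logical equivalence and is preserved by conditioning. For a complete assignment $a$ and a set of variables $V$, let $\Phi[a,V]$ be $\Phi$ conditioned on the values of $a$ *outside* $V$.

**Lemma 2.** *Suppose that $\Gamma$ has a search graph with $S$ nodes, and let $T\subseteq\mathrm{var}(\Gamma)$, where $|T|$ is a positive multiple of 3. Call $V$ balanced if $|T|/3\le|V\cap T|\le2|T|/3$. There is a list of at most $2S$ pairs $(V,\Psi)$, with $V$ balanced, such that each model $a$ of $\Gamma$ has $\Gamma[a,V]\approx\Psi$ for some pair on the list.*

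*Proof.* Fix a model $a$. Say that a node labeled $\Phi$ *agrees* with $a$ if $\Gamma[a,\mathrm{var}(\Phi)]\approx\Phi$. In that case $a$ satisfies $\Phi$, and $\Gamma[a,V]\approx\Phi[a,V]$ for all $V\subseteq\mathrm{var}(\Phi)$. This has the following consequences at a node that agrees with $a$.

- At a decision on $x$, let $\Phi'$ be the child selected by $a$. Then $\Gamma[a,V]\approx\Phi'$ whenever $\mathrm{var}(\Phi')\subseteq V\subseteq\mathrm{var}(\Phi)\setminus\{x\}$.
- At a subsumption with child $\Phi'$, the same holds whenever $\mathrm{var}(\Phi')\subseteq V\subseteq\mathrm{var}(\Phi)$.
- At a decomposition, $\Gamma[a,\mathrm{var}(\Psi)]\approx\Psi$ for every union $\Psi$ of parts, because $a$ satisfies the other parts.

Call the child $\Phi'$ in the first two cases, and every child in the third, a *successor*. Successors again agree with $a$.

Call a node *heavy* if its label mentions more than $2|T|/3$ variables of $T$. The root is heavy and agrees with $a$. Move to heavy successors for as long as possible. The node reached is not a leaf, as its label is satisfiable and mentions a variable.

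If it is a decision or a subsumption, the smallest $V$ allowed above has at most $2|T|/3$ variables of $T$, and the largest has at least $2|T|/3$. Some allowed $V$ is therefore balanced. Fix one, depending only on the edge to $\Phi'$, and list $(V,\Phi')$.

If it is a decomposition, no part is heavy. Let $\Psi$ be a part with at least $|T|/3$ variables of $T$ if there is one. Otherwise form $\Psi$ by adding parts until that number is first reached. Then $\mathrm{var}(\Psi)$ is balanced. Fix one such $\Psi$ for the node, and list $(\mathrm{var}(\Psi),\Psi)$.

Over all models, each node contributes at most two pairs. □

Part III (the lower bound): We prove a more general statement, which will also serve for Theorem 3. A model of $f_N$ is **quiet** if all flags are lowered and all cells are even. We write it as $(\alpha,x)$, where $\alpha$ assigns the flag variables and $x$ is one of the $2^{K-n}$ tables with all cells even. A **neighbor** of a quiet model is a model of $f_N$ that differs from it only within at most two cells and at most 12 flag variables. Each quiet model is its own neighbor.

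**Lemma 3.** *Let $\Gamma$ be a CNF with at most $2^{K/20}$ clauses, over the variables of $f_N$ and possibly others, and let $\gamma$ assign those others. Call an assignment $u$ to the variables of $f_N$ accepted if $(u,\gamma)$ satisfies $\Gamma$. Call a quiet model safe if all its neighbors are accepted. Suppose that every accepted assignment is a model of $f_N$, and that at least $3/4$ of the quiet models are safe. Then every search graph for $\Gamma$ has more than $2^{K/20}$ nodes.*

*Proof.* We first dispose of long clauses. Call a quiet model *typical* if

- (T1) every clause of $\Gamma$ that mentions at least $K$ different flags has a true flag literal; and
- (T2) every clause of $\Gamma$ with more than $K/12$ table literals has true table literals in two different cells.

In a uniformly random quiet model, variables from different flags are independent and uniform. A given clause thus violates (T1) with probability at most $2^{-K}$. If it violates (T2), then all its table literals outside some one cell are false, which prescribes at least $K/12-b$ bits. This has probability at most $n2^{n+b-K/12}$. Summed over all clauses, the probability of not being typical is at most
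$$2^{-19K/20}+n2^{n+b-K/30},$$
which tends to 0 since $K/30=2n\ell$. At least half of the quiet models are therefore both safe and typical. By averaging, we can fix $\alpha$ so that the set $\mathcal G$ of tables $x$ for which $(\alpha,x)$ is a safe and typical quiet model satisfies
$$|\mathcal G|\ge2^{K-n-1}.\tag{2}$$

For $x\in\mathcal G$, the assignment $a(x)=(\alpha,x,\gamma)$ is a model of $\Gamma$. Flipping any table bit creates an odd cell while no flag is raised, which falsifies $f_N$ and hence $\Gamma$. So every table variable occurs in $\Gamma$. Given a search graph with $S$ nodes, we may thus apply Lemma 2 with $T$ the set of table variables.

Fix a pair $(V,\Psi)$ from the list. Since $|V\cap T|\ge K/3$, some cell $w$ has at least $b/6$ bits in $V$. Group the tables $x\in\mathcal G$ with $\Gamma[a(x),V]\approx\Psi$ according to their values on $V\cap T$ and on the whole of cell $w$. There are at most $2^{2K/3+b}$ groups. Let $P$ be a nonempty group.

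*Claim: for each cell $v\ne w$ and each set $J$ of $\ell$ positions, some string $i\in\{0,1\}^\ell$ is not spelled by the bits of $x_v$ at $J$ for any $x\in P$.*

By Lemma 1, there is an odd content $z$ with query $(v,J)$ that differs from the common content of cell $w$ only on bits in $V$. Let $\hat a(x)$ be $a(x)$ with the content of cell $w$ replaced by $z$. For $x\in P$, these assignments have three properties:

- $\hat a(x)$ agrees with $a(x)$ outside $V$;
- its restriction to $V$ does not depend on $x$;
- it falsifies $\Gamma$, because $w$ is odd and no flag is raised.

The common restriction to $V$ therefore falsifies $\Psi$, and so falsifies an inclusion-minimal clause $\sigma$ of $\Psi$. This clause belongs to $\Gamma[a(x),V]$ for every $x\in P$. Hence for each $x\in P$ there is a clause $C_x\in\Gamma$ that is falsified by $\hat a(x)$ and whose literals over $V$ are exactly those of $\sigma$.

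All literals of $C_x$ that are true under $a(x)$ lie in cell $w$. By (T1), $C_x$ mentions fewer than $K$ flags. By (T2), it has at most $K/12$ table literals, and so does $\sigma$.

Call a table bit *spare* if it lies in $V$ but does not occur in $\sigma$. Spare bits occur in none of the clauses $C_x$, and there are at least $K/3-K/12=K/4$ of them. Cells with fewer than $b/6$ spare bits account for at most $K/6$, so at least $n/12\ge3$ cells have $b/6$ or more. Choose such a cell $i\notin\{v,w\}$.

Suppose that the bits of $x_v$ at $J$ spell $i$ for some $x\in P$, and let $\tau=(w,v,J,i)$. The $K$ sets $\mathrm{code}(\tau,k)$ are disjoint, so we can choose $k$ such that $C_x$ mentions no flag of $\mathrm{code}(\tau,k)$. Modify $\hat a(x)$ in two ways. Using Lemma 1, change spare bits of cell $i$ so that the cell is even and has label $k$. Then raise the flags of $\mathrm{code}(\tau,k)$ by flipping one variable in each. Call the result $(u,\gamma)$.

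No variable of $C_x$ has changed, so $(u,\gamma)$ falsifies $\Gamma$. But the only odd cell of $u$ is $w$, its route is $\tau$, and the raised flags are exactly those it demands. Thus $u$ is a model of $f_N$ and a neighbor of $(\alpha,x)$. This contradicts the safety of $(\alpha,x)$ and proves the claim.

The Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) states that if a set of $b$-bit strings misses some pattern on every set of $\ell$ positions, then it has at most $\sum_{j<\ell}\binom bj$ elements. By the claim and (1), each cell $v\ne w$ takes at most $2^{b/8}$ contents within $P$. Cell $w$ takes only one, so $|P|\le2^{K/8}$.

Every table of $\mathcal G$ lies in some group for some pair. With (2), this gives
$$2^{K-n-1}\le 2S\cdot2^{2K/3+b}\cdot2^{K/8}.$$
Therefore $S\ge2^{5K/24-n-b-2}$, which exceeds $2^{K/20}$ for large $\ell$. □

To finish the proof of Theorem 2, let $\Gamma$ be equivalent to $f_N$. The accepted assignments are then exactly the models of $f_N$, so every quiet model is safe. Either $\Gamma$ has more than $2^{K/20}=2^{N/500}$ clauses, or Lemma 3 applies. □

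### Proof of Theorem 3

We will fix the auxiliary variables and all but one copy of $f_N$ so that almost all models of the remaining copy are still accepted. Lemma 3 will then apply.

Part I (a lemma on product spaces): Let $\mu$ be a probability distribution on a finite set $\Omega$. A *box* is a product $B_1\times\dots\times B_L\subseteq\Omega^L$, and its side $B_p$ is *proper* if $B_p\ne\Omega$.

**Lemma 4.** *Let $M\subseteq\Omega^L$ be the complement of a union of at most $m$ boxes, where $m\ge1$ and every proper side has measure at most $3/4$. Let $0<\eta<1$ and $r=\lceil5\log(2m/\eta)\rceil$. Suppose that $\mu^L(M)\ge2^{-t}$ and $L>t(6+2r/\eta)$. Then one can fix all coordinates but one so that the values of the remaining coordinate that give a point of $M$ have measure greater than $1-\eta$.*

*Proof.* For an assignment $\xi$ to a set $I$ of coordinates, let $\rho(\xi)$ be the probability that a random completion of $\xi$, drawn coordinatewise from $\mu$, lies in $M$. Choose $I$ and $\xi$ to maximize $(7/8)^{|I|}\rho(\xi)$. Comparison with $I=\emptyset$ gives $\rho(\xi)\ge2^{-t}$ and $(8/7)^{|I|}\le2^t$. As $(8/7)^6>2$, we have $|I|\le6t$.

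Keep $\xi$ fixed, and let $H$ be the set of remaining coordinates, so that $|H|\ge L-6t>0$. Discard the boxes inconsistent with $\xi$, and view $M$ and the other boxes as subsets of $\Omega^H$. Let $\nu$ be $\mu^H$ conditioned on $M$, and draw $\theta$ from $\nu$. For an assignment $\zeta$ to a set $H'\subseteq H$, maximality gives
$$\Pr[\theta\text{ extends }\zeta]=\mu^{H'}(\zeta)\,\frac{\rho(\xi\cup\zeta)}{\rho(\xi)}\le(8/7)^{|H'|}\mu^{H'}(\zeta).\tag{3}$$

Suppose that the conclusion fails. Fix $p\in H$, draw $\omega$ from $\mu$ independently, and let $\theta'$ be $\theta$ with coordinate $p$ replaced by $\omega$. With probability at least $\eta$, the point $\theta'$ lies in some box.

Call a box *long* if it has more than $r$ proper sides in $H$, and *short* otherwise. A long box has $r$ proper sides at coordinates other than $p$. By (3), it contains $\theta'$ with probability at most
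$$(8/7)^r(3/4)^r=(6/7)^r\le2^{-r/5}\le\eta/(2m).$$
So with probability at least $\eta/2$, the point $\theta'$ lies in a short box. That box does not contain $\theta$, and hence its side at $p$ is proper.

Now order $H$ uniformly at random, independently of $\theta$ and $\omega$. With probability at least $\eta/(2r)$, the point $\theta'$ lies in a short box whose last proper side is at $p$. Let $\nu_p$ be the conditional distribution of $\theta_p$ given the earlier coordinates of $\theta$. In the event just described we have $\nu_p(\omega)=0$, since those coordinates together with $\omega$ already place a point in the box. Thus the set on which $\nu_p$ vanishes has expected $\mu$-measure at least $\eta/(2r)$.

A distribution that vanishes on a set of $\mu$-measure $q$ has relative entropy at least $\log\frac1{1-q}\ge q$ with respect to $\mu$. The chain rule for relative entropy, averaged over the order, now gives
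$$t\ge\log\frac1{\rho(\xi)}=\mathrm{KL}(\nu\,\|\,\mu^H)=\sum_{p\in H}\mathbb E\,\mathrm{KL}(\nu_p\,\|\,\mu)\ge(L-6t)\frac{\eta}{2r}>t,$$
a contradiction. □

Part II (application): Take the union of the CNFs for the $L$ copies, and connect their OBDDs in series. This represents $F_{N,L}$ in both languages with size $L\cdot N^{O(1)}$.

A quiet model has at most $D=n^22^{2b}(24K+1)^{12}=N^{O(1)}$ neighbors. Put $\eta=1/(8D)$ and $m=2^{K/20}$, so that $r=O(K)$ in Lemma 4. Choose the constant $c$ so that both representations have size at most $LN^c$, and so that $6+2r/\eta\le N^c$.

Let $\Omega$ be the set of models of $f_N$, and define $\mu$ as follows. Pick a quiet model uniformly at random. With probability $1/2$ output it, and otherwise output a uniformly random neighbor of it. Each literal is true in half of the quiet models, and so is false with probability at most $3/4$ under $\mu$.

Let $\Gamma$ encode $F_{N,L}$ with $t<L/N^c$ auxiliary variables. We may assume that it has at most $m=2^{N/500}$ clauses. Each point of $\Omega^L$ extends to a model of $\Gamma$. Hence there is an assignment $\beta$ to the auxiliary variables for which the set
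$$M=\{\theta\in\Omega^L:(\theta,\beta)\text{ satisfies }\Gamma\}$$
has measure at least $2^{-t}$. A clause not satisfied by $\beta$ is falsified on a box. The side of this box at a copy is $\Omega$ if the clause does not mention that copy, and has measure at most $3/4$ if it does.

Since $L>tN^c$, Lemma 4 applies. Let $\gamma$ consist of $\beta$ and the values that the lemma gives to all copies but one. In the terms of Lemma 3, the accepted assignments to the remaining copy have $\mu$-measure greater than $1-\eta$. They are all models of $f_N$, because $\Gamma$ encodes $F_{N,L}$. If more than $1/4$ of the quiet models were unsafe, then $\mu$ would output an assignment that is not accepted with probability greater than $\frac14\cdot\frac12\cdot\frac1D=\eta$. So at least $3/4$ are safe, and by Lemma 3 every search graph for $\Gamma$ has more than $2^{N/500}$ nodes. □

### Proof of Corollary 2

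Put $s=LN^c$, so that Theorem 3 covers encodings with fewer than $s/N^{2c}$ auxiliary variables.

For (a), take $L=N^\kappa$ for an integer $\kappa>2c/\varepsilon$. Then $s^{1-\varepsilon}<s/N^{2c}$ and $N=s^{1/(\kappa+c)}$, so any positive $\delta<1/(\kappa+c)$ works for large $s$.

For (b), take $L=2^{\lceil\sqrt N\rceil}$. Then $\sqrt N\le\log s=O(\sqrt N)$. Hence $s/(\log s)^{4c}\le s/N^{2c}$ and $2^{N/500}=s^{\Omega(\log s)}$. □
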